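# ON EXACT CONVERGENCE CONDITIONS FOR RELAXATION METHODS IN EXTREMUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A relaxation method lowers a function by changing one group of unknowns at a time. Continuing the work of Ostrowski [8] and Schechter [9], Křížek [6] measured the quality of the $k$-th step by a number $\beta_k\in[0,1]$, which equals $\omega_k(2-\omega_k)$ for linear overrelaxation. For functions with a positive definite Hessian he gave three sufficient conditions for convergence. Free ordering requires $\inf\beta_k>0$. Almost cyclic ordering requires a divergent series of minima of $\beta_k$ over windows of fixed length. Residual ordering with thresholds $\mu_k$ requires at least $\sum\beta_k\mu_k=\infty$.

Later work admits wider classes of functions when the steps are exact minimizations [4], [7]. For projection methods there are sufficient conditions of the window type [3], and conditions on each index separately when the factors stay away from 2 [1]. Güntürk and Thao [5] estimate linear relaxation in arbitrary order when the factors stay away from both 0 and 2.

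We consider all processes that satisfy Křížek's descent inequality up to a constant factor, and obtain conditions that are both sufficient and necessary for this class.

- For any order and any $\beta_k$, convergence is guaranteed if and only if a combinatorial quantity $W_k$ tends to infinity (Theorem 5.1). Sufficiency holds for all pseudoconvex $C^1$ functions with a compact level set. Necessity is witnessed by one smooth strongly convex function, depending only on the number of groups.
- For almost cyclic orders and strongly convex functions with Lipschitz gradient, the error is bounded above by an exponential in $-W_k$, and an example has a lower bound of the same form (Theorem 6.1).
- For residual ordering, the same functions and nonincreasing $\beta_k,\mu_k$, we give a series test that admits summable thresholds. It is also necessary when $\mu_k=O(\beta_k^n)$, where $n$ is the number of groups (Theorem 4.1).

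The examples for the first two results need groups containing many unknowns, and rest on a theorem of Auinger, Bitterlich and Otto [2]. The example for the third is point relaxation for a tridiagonal system. Our inductions on the number of indices follow an idea of [5]. A criterion related to ours in spirit, also using moving index sets, was found by Touri and Nedić [10] for products of doubly stochastic matrices.

## 2. NOTATIONS AND DEFINITIONS

Put $Z=\{1,\dots,n\}$ and $E=E_1\times\dots\times E_n$, where the $E_h$ are finite-dimensional Euclidean spaces. We write $x=(x^1,\dots,x^n)$. For $S\subset Z$, let $E_S$ consist of the vectors vanishing outside $S$, and let $x^S$ be the projection of $x$ on $E_S$.

Let $f$ be a $C^1$ function on an open set $G\subset E$, with gradient $r$. Let $x_0\in G$, and assume throughout that $K=\{x\in G:f(x)\le f(x_0)\}$ is compact. For $x\in K$ put
$$\Delta_S(x)=f(x)-\min\{f(y):y\in K,\ y-x\in E_S\}.$$
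We use two assumptions, each for all $x\in K$ and $S\subset Z$.

**(A)** If $r^S(x)=0$, then $\Delta_S(x)=0$.

**(B)** With constants $0<\lambda\le\Lambda$, we have $2\lambda\Delta_S(x)\le\|r^S(x)\|^2\le2\Lambda\Delta_S(x)$.

Every convex or pseudoconvex function satisfies (A), and (B) implies (A). Assumption (B) holds if $K$ is convex and $f$ is $\lambda$-strongly convex with $\Lambda$-Lipschitz gradient on $K$. Indeed, the left inequality follows from strong convexity, and the right one from the step $x-r^S(x)/\Lambda$, which stays in $K$. This covers the setting of [6].

A *schedule* is a sequence $\{g_k,\beta_k\}_{k\ge0}$ with $\emptyset\ne g_k\subset Z$ and $0\le\beta_k\le1$. A *process* with this schedule is a sequence $x_k\in G$ such that, for some $\sigma>0$ and all $k$,
$$x_{k+1}-x_k\in E_{g_k},\qquad f(x_k)-f(x_{k+1})\ge\sigma\beta_k\|r^{g_k}(x_k)\|^2. \tag{2.1}$$
By [6, Lemma 3.3], Křížek's modified relaxation methods are processes with $\sigma=1/(2\Lambda)$ under his conditions of monotonicity.

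Put $\eta_k=f(x_k)-\min f$. The process *converges* if $\eta_k\to0$. When the minimizer $\hat x$ is unique, this means $x_k\to\hat x$. In the strongly convex case $\lambda\|x_k-\hat x\|^2\le2\eta_k$.

A *track* on $[a,b]$ is a sequence of nonempty sets $N_a,\dots,N_b\subset Z$ in which each step $k$, $a\le k<b$, is of one of two kinds:

- *idle*: $N_k=N_{k+1}$, and this set is disjoint from $g_k$;
- *active*: both $N_k$ and $N_{k+1}$ meet $g_k$.

One may think of $N_k$ as the set of indices at which the residual is not small. The *cost* of a track is the sum of $\beta_k$ over its active steps. Let $W(a,b)$ be the least cost of a track on $[a,b]$, and let $W_k=W(0,k)$. These numbers depend only on the schedule.

A track can be prolonged in either direction by repeating its end set. Hence
$$W(a,b)\le W(a,b+1)\le W(a,b)+1,\qquad W_b\le a+W(a,b). \tag{2.2}$$
A diagonal argument shows that $\sup W_k<\infty$ if and only if some track on $[0,\infty)$ has finite cost. Finally, consecutive steps that cover $Z$ cannot all be idle, so
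$$W(a,b)\ge\min_{a\le k<b}\beta_k\qquad\text{if } g_a\cup\dots\cup g_{b-1}=Z. \tag{2.3}$$

## 3. LEMMAS ON TRACKS

We first pass from a process to a track.

**Lemma 3.1.** *Let a process, an interval $[a,b]$ and numbers $0<\varepsilon_1\le\dots\le\varepsilon_n$ satisfy the following for all $p,t\in[a,b]$:*

(i) $\|r(x_t)\|>\varepsilon_n$;

(ii) *if $0<|S|<n$, $x_t-x_p\in E_S$ and $\|r^S(x_p)\|\le\varepsilon_{|S|}$, then $\|r^S(x_t)\|\le\frac12\varepsilon_{|S|+1}$.*

*Then $\eta_a-\eta_b\ge\sigma\varepsilon_1^2\,W(a,b)$.*

Proof. Call $S$ *quiet at $t$* if it is empty, or if there is $p\in[a,b]$ such that $\|r^S(x_p)\|\le\varepsilon_{|S|}$ and $g_k\subset S$ for $\min(p,t)\le k<\max(p,t)$. By (i), $Z$ is never quiet.

Let $S,S'$ be quiet at $t$, neither containing the other. Then $|S\cup S'|$ exceeds both $|S|$ and $|S'|$, and (ii) gives
$$\|r^{S\cup S'}(x_t)\|\le\tfrac12\varepsilon_{|S|+1}+\tfrac12\varepsilon_{|S'|+1}\le\varepsilon_{|S\cup S'|}.$$
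So unions of quiet sets are quiet, and there is a largest quiet set $S_t\ne Z$. Put $N_t=Z\setminus S_t$.

A set containing $g_k$ is quiet at $k$ if and only if it is quiet at $k+1$. Hence, if one of $S_k,S_{k+1}$ contains $g_k$, the two coincide and the step is idle. Otherwise the step is active. In that case $g_k$ is not quiet at $k$, so $\|r^{g_k}(x_k)\|>\varepsilon_1$. Thus $\{N_t\}$ is a track, and summing (2.1) proves the lemma. ∎

**Lemma 3.2.** (a) *If* (A) *holds and a process does not converge, then $\sup W_k<\infty$.*

(b) *If* (B) *holds, every process satisfies*
$$\eta_a\ge\bigl(1+c\min\{1,W(a,b)\}\bigr)\eta_b,\qquad c=(8\Lambda/\lambda)^{1-n}\min\{\tfrac12,\sigma\lambda\}. \tag{3.1}$$

Proof. (a) Let $\eta_\infty=\lim\eta_k>0$. By (A) and compactness, there is $\varepsilon_n>0$ with $\|r(x_k)\|>\varepsilon_n$ for all $k$.

For every $\tau>0$ there is $\varepsilon>0$ such that the relations
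$$x,y\in K,\quad y-x\in E_S,\quad\|r^S(x)\|\le\varepsilon,\quad f(y)\le f(x)+\varepsilon$$
imply $\|r^S(y)\|\le\tau$. Otherwise a passage to the limit gives $S,x,y$ with $y-x\in E_S$, $r^S(x)=0$, $f(y)\le f(x)$ and $r^S(y)\ne0$. But then $y$ minimizes $f$ on $G\cap(x+E_S)$ by (A), a contradiction.

Choose $\varepsilon_j\le\varepsilon_{j+1}$ in this way for $\tau=\varepsilon_{j+1}/2$, successively for $j=n-1,\dots,1$. Take $a$ with $\eta_a-\eta_\infty\le\varepsilon_1$. Lemma 3.1 applies on every $[a,b]$ and gives $W(a,b)\le1/(\sigma\varepsilon_1)$. Now use (2.2).

(b) We may assume $\eta_b>0$. Put $\kappa=\Lambda/\lambda$ and $\varepsilon_j^2=(8\kappa)^{j-n}\lambda\eta_b$. Condition (i) holds because $\|r(x_t)\|^2\ge2\lambda\eta_b$. If $\eta_a-\eta_b\ge\varepsilon_1^2/(2\lambda)$, then (3.1) follows at once. Otherwise, in the situation of (ii) with $|S|=j$,
$$\|r^S(x_t)\|^2\le2\Lambda\bigl(\Delta_S(x_p)+\eta_a-\eta_b\bigr)\le2\kappa\varepsilon_j^2=\tfrac14\varepsilon_{j+1}^2,$$
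and Lemma 3.1 gives (3.1). ∎

To pass from a track back to a process, we use the following result [2, Lemma 2.9]. Loops and multiple edges are allowed, and a path may traverse an edge backwards, which contributes the inverse generator.

*For every finite connected oriented graph there is a finite group $\Gamma$, generated by the edges, with two properties. Each $\gamma\in\Gamma$ has a least set $C(\gamma)$ of edges that suffices to express it. If a path has the value $\gamma$, then some path with the same initial and terminal vertices, possibly empty, has the value $\gamma$ and uses only edges from $C(\gamma)$.*

**Lemma 3.3.** *For each $n$ there are spaces $E_1,\dots,E_n$ and a finite set $X\subset E$, each of whose points has a type $(j,i)\in Z^2$, such that:*

(a) *all types occur, and for $\xi\in X$ each $\xi^h$ belongs to a fixed orthonormal basis of $E_h$;*

(b) *if $\xi$ has type $(j,i)$, $\{i,j'\}\subset g\subset Z$ and $i'\in Z$, then some $\xi'\in X$ of type $(j',i')$ satisfies $\xi'-\xi\in E_g$;*

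(c) *if $\xi$ has type $(j,i)$, no other point of $X$ shares both its $j$-th and its $i$-th component.*

Proof. Take the vertex set $Z^2$, with an edge of colour $g$ from $(j,i)$ to $(j',i')$ whenever $\{i,j'\}\subset g\subset Z$. The edges of colour $Z$ make this graph connected. Let $\Gamma$ be the group quoted above.

Put $X=Z^2\times\Gamma$, the type being the first entry. For each edge $\alpha$ from $y$ to $y'$ and each $\gamma$, join $(y,\gamma)$ to $(y',\gamma\alpha)$ by an edge of the same colour. For $h\in Z$, delete the edges whose colour contains $h$. Let the connected components of what remains form an orthonormal basis of $E_h$, and let $\xi^h$ be the component containing $\xi$. Then (a) and (b) hold.

Let $\xi=(y,\gamma)$ with $y=(j,i)$, and let $\xi'=(y',\gamma')$ have the same $j$-th and $i$-th components. There are then two paths from $y$ to $y'$ with the value $\gamma^{-1}\gamma'$. One avoids the colours containing $j$, and the other avoids those containing $i$. Hence $C(\gamma^{-1}\gamma')$ avoids both kinds of colour, and so does some path from $y$ to $y'$ with this value.

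Every edge entering $y$ has $j$ in its colour, and every edge leaving $y$ has $i$ in its colour. The last path is therefore empty, and $\xi'=\xi$. This proves (c) and shows that $X$ embeds in $E$. ∎

**Lemma 3.4.** *On the space of Lemma 3.3 there are strongly convex functions $F_0$ and $F_1$, the first with Lipschitz gradient and the second of class $C^\infty$, with the following properties. Let any schedule and any track on $[0,\infty)$ be given, and let $w_k$ be the cost of the track on $[0,k]$.*

(a) *Suppose there is $B$ such that $w_l-w_k\le B$ whenever $k<l$ and $g_k\cup\dots\cup g_{l-1}\ne Z$. Then some process for $F_0$ has $\eta_0=1$ and $\eta_k\ge e^{-2w_k}$.*

(b) *If $\sup w_k<\infty$, some process for $F_1$ does not converge.*

Proof. *The functions.* Put $\delta=1/(9n)$. For $\xi\in X$ of type $(j,i)$ define
$$\ell_\xi(x)=\tfrac23(x^j\mid\xi^j)+\tfrac13(x^i\mid\xi^i),$$
$$q_\xi(x)=\ell_\xi(x)^2+\delta\Bigl(\|x-\ell_\xi(x)\xi\|^2-\bigl((x^i\mid\xi^i)-\ell_\xi(x)\bigr)^2\Bigr).$$
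The subtracted term is the square of one coordinate of $x-\ell_\xi(x)\xi$, so $q_\xi\ge0$. If $q_\xi(x)=0$, then $\ell_\xi(x)=0$ and $x$ is a multiple of the basis vector $\xi^i$, whence $x=0$. Thus $q_\xi$ is positive definite.

We have $q_\xi(\xi)=1$. For $\xi'\ne\xi$, Lemma 3.3 gives $0\le\ell_{\xi'}(\xi)\le\frac23$, and so
$$q_{\xi'}(\xi)\le\tfrac49+2n\delta=\tfrac23. \tag{3.2}$$

We use a regularized maximum. Let $M(y)$ be the expectation of $\max_\nu\zeta_\nu y_\nu$, where the $\zeta_\nu$ are independent, with mean 1 and a $C^\infty$ density supported in $[0.9,1.1]$. The substitution $z_\nu=\zeta_\nu y_\nu$ shows that $M$ is $C^\infty$ for positive arguments. It equals $y_\nu>0$ when all other arguments lie in $[0,\frac34y_\nu]$. Put
$$F_0=M\bigl((q_\xi)_{\xi\in X}\bigr),\qquad F_1=M\bigl((q_\xi)_{\xi\in X},q_*\bigr),\qquad q_*(x)=\frac{1+\|x\|^2}{100n}.$$
Both are averages of maxima of uniformly strongly convex functions. They are therefore strongly convex and, being even, are minimized at 0. The function $F_0$ is homogeneous of degree two and smooth away from 0, so its gradient is Lipschitz. The function $F_1$ equals $q_*$ near 0, so it is smooth everywhere.

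By (3.2), continuity and homogeneity, there is $\rho\in(0,1]$ such that $q_{\xi'}<\frac34q_\xi$ for all $\xi'\ne\xi$ at every point of the form
$$x^h=(v+u_h)\xi^h,\qquad v>0,\qquad|u_h|\le\rho v,\qquad2u_j+u_i=0, \tag{3.3}$$
where $(j,i)$ is the type of $\xi$. Near such a point $F_0=q_\xi$. At the point itself $\ell_\xi(x)=v$ and
$$F_0(x)=v^2+\delta\sum_{h\ne i}u_h^2,\qquad\|r(x)\|^2\le Cv^2, \tag{3.4}$$
with $C$ depending only on $n$.

*The process.* On a maximal interval of times $[p,p']$ joined by idle steps, the track is a constant set $N$. Assign to these times a type $(j,i)$ with $j\in N\cap g_{p-1}$ and $i\in N\cap g_{p'}$. If $p=0$ or $p'=\infty$, the corresponding index is any element of $N$.

Choose $0<\varepsilon\le\frac12$ with $e^{2\varepsilon B}\le1+\rho/3$. Start with $v=1$, $u=0$ and a point $\xi$ of the type assigned to time 0. Write $g=g_k$, and let primes refer to time $k+1$.

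At an idle step, replace $u_h$ by 0 for $h\in g$ and change nothing else.

At an active step, take $\xi'$ from Lemma 3.3(b). Put $d=\varepsilon\beta_kv$, $v'=v-d$, and $u'_h=u_h+d$ for $h\notin g$. For $h\in g$ put $u'_h=0$, except that $u'_{j'}=-u'_{i'}/2$ if $i'\notin g$.

In both cases the components outside $g$ are unchanged, and $2u'_{j'}+u'_{i'}=0$.

We verify $|u_h(l)|\le\rho v_l$ by induction on the time $l$. First let $h\notin g_{l-1}$. Let $k$ be least such that $h$ lies in none of $g_k,\dots,g_{l-1}$. Then $|u_h(k)|\le\rho v_k/2$ by the construction and the induction hypothesis. Also $v_k/v_l\le e^{2\varepsilon B}$, since $1-z\ge e^{-2z}$ on $[0,\frac12]$. Hence
$$|u_h(l)|=|u_h(k)+v_k-v_l|\le\tfrac\rho2\bigl(1+\tfrac\rho3\bigr)v_l+\tfrac\rho3v_l\le\rho v_l.$$
For $h\in g_{l-1}$, the number $|u_h(l)|$ is zero or half of one just estimated. So every iterate has the form (3.3).

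*The descent inequality.* At an idle step $j,i\notin g$, so $r^g(x)=2\delta(x-v\xi)^g$. The decrease of $F_0$ is $\delta\sum_{h\in g}u_h^2=\|r^g(x)\|^2/(4\delta)$.

At an active step $i\in g$, so
$$\sum_{h\ne i'}(u'_h)^2\le\sum_{h\notin g}(u_h+d)^2\le\sum_{h\ne i}u_h^2+3nvd.$$
By (3.4), the decrease is at least $2vd-d^2-\frac13vd\ge\frac12\varepsilon\beta_kv^2$.

Thus (2.1) holds with $\sigma=\min\{1/(4\delta),\varepsilon/(2C)\}$. Moreover $F_0(x_k)\ge v_k^2\ge e^{-4\varepsilon w_k}\ge e^{-2w_k}$, which proves (a).

For (b), take $B=\sup w_k$. Then $\frac34\le v_k\le1$ and $q_*(x_k)\le\frac1{20}$, so $F_1=F_0$ near each $x_k$. The same sequence is a process for $F_1$, and $F_1(x_k)\ge\frac9{16}>F_1(0)$. ∎

## 4. RESIDUALLY ORDERED RELAXATION METHOD

We call a process *residually ordered with thresholds $\mu_k$* if, for some $\theta>0$ and all $k$,
$$\|r^{g_k}(x_k)\|\ge\theta\mu_k\|r(x_k)\|. \tag{4.1}$$
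The selection rule of [6] has this property when its norms are uniformly equivalent to the Euclidean norm. Write $z_+=\max(z,0)$.

**Theorem 4.1.** *Let $n\ge2$, let $\beta_k,\mu_k\in(0,1]$ be nonincreasing, and put $\varphi_k=\bigl(\beta_k^{-1}\log(e/\mu_k)\bigr)^{n-1}$. If*
$$\sum_{k\ge1}\beta_k\Bigl(\frac1{\varphi_k}-\frac Ck\Bigr)_+=\infty\qquad\text{for every }C>0, \tag{4.2}$$
*then under* (B) *every residually ordered process with these $\beta_k,\mu_k$ converges.*

*If* (4.2) *fails and $\mu_k=O(\beta_k^n)$, some such process does not converge. It can be taken to be point relaxation, with factors proportional to $\beta_k$, for a positive definite quadratic form on $\mathbf R^n$.*

Proof. Since $\beta_k$ and $1/\varphi_k$ are nonincreasing, grouping terms dyadically shows that (4.2) is equivalent to
$$\sum_j\beta_{2^j}\bigl(2^j/\varphi_{2^j}-C\bigr)_+=\infty\qquad\text{for every }C>0. \tag{4.3}$$

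*Sufficiency.* Suppose the process does not converge. Then $\inf\|r(x_k)\|>0$. Consider a run of consecutive steps, all numbered at most $k$, whose sets lie in $S$. Cut it from the left into $J$ shortest windows covering $S$ and a remainder that does not cover $S$.

Apply (3.1) and (2.3) to the restriction of $f$ to the translate of $E_S$ containing the run. Each window divides $\Delta_S$ by at least $1+c\beta_k$. Initially $\Delta_S\le\eta_0$. Just before the last step, $\Delta_S$ is at least a fixed positive multiple of $\mu_k^2$, by (4.1) and (B). Therefore
$$J+1\le D_k:=C_1\beta_k^{-1}\log(e/\mu_k),$$
with $C_1\ge1$ independent of $k$ and of the run.

The remainder uses a proper subset of $S$, and so does each window without its last step. Induction on $|S|$ now shows that the length of the run, increased by one, is at most $D_k^{|S|}$. Consequently any $\lfloor C_2\varphi_k\rfloor$ consecutive steps numbered at most $k$ cover $Z$, where $C_2=C_1^{n-1}$.

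Cut the whole process into shortest windows covering $Z$, and let $T$ be the set of their last steps. By (3.1) and (2.3), $\sum_{k\in T}\beta_k<\infty$. Every run covering $Z$ meets $T$. So $(2^{j-1},2^j]$ contains at least $2^{j-1}/(C_2\varphi_{2^j})-1$ points of $T$, and the series in (4.3) converges for $C=2C_2$.

*Necessity.* Let that series converge for some $C\ge1$. Form a set $T$ from:

- the first element of each nonempty set $\{k:2^{-l-1}<\beta_k\le2^{-l}\}$, $l\ge0$;
- the points $2^j+l\lceil\varphi_{2^j}\rceil<2^{j+1}$, $l\ge0$, for each $j$ with $2^j/\varphi_{2^j}\ge2C$.

Each such $j$ contributes at most $4(2^j/\varphi_{2^j}-C)$ points, so $\sum_{k\in T}\beta_k<\infty$. We have $0\in T$, and the last element $k'\le k$ of $T$ satisfies
$$\beta_{k'}\le2\beta_k,\qquad k-k'\le4C\varphi_k. \tag{4.4}$$

Put $m=n-1$. Define words by taking $V_0(l)$ empty and letting $V_p(l)$ consist of $l$ copies of $p\,V_{p-1}(l)$. At the times in $T$, relax coordinate $n$. After each of them, and until the next, follow the word
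$$m\,V_{m-1}(1)\quad m\,V_{m-1}(2)\quad m\,V_{m-1}(3)\ \dots$$
Its $l$-th segment has at least $l^{m-1}$ letters. If step $k\notin T$ falls in that segment, then $k-k'\ge\max\{1,(l-1)^m/m\}$. By (4.4),
$$l\le3(k-k')^{1/m}\le12C\beta_k^{-1}\log(e/\mu_k). \tag{4.5}$$

Let $f(x)=\frac12(x\mid Ax)$, where $A$ is tridiagonal with entries $-1,2,-1$, and let $r(x_0)=(0,\dots,0,1)$. Use the factors $\omega_k=\varepsilon\beta_k$, where
$$0<\varepsilon\le\frac1{48mnC},\qquad\varepsilon\sum_{k\in T}\beta_k\le\frac12.$$
A step in coordinate $i$ lowers $f$ by $\omega_k(2-\omega_k)(r^i)^2/4$, so (2.1) holds. It adds $\omega_kr^i/2$ to the neighbouring residuals and multiplies $r^i$ by $1-\omega_k$. All residuals stay nonnegative and $r^n\ge\frac12$ throughout. Hence the process does not converge.

It remains to check (4.1). Since $r$ is bounded on $K$, this is clear for $k\in T$. Let step $k$ use a coordinate $i<n$ and lie in segment $l$. For $i\le p\le n$, let $k_p\le k$ be the last step using $p$. Then $k'=k_n<\dots<k_i=k$, and fewer than $l$ steps between $k_{p+1}$ and $k_p$ use $p$. By (4.4),
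$$r^p(x_{k_p})\ge\tfrac12\varepsilon\beta_k\,e^{-4\varepsilon\beta_kl}\,r^{p+1}(x_{k_{p+1}}).$$
With (4.5) this gives
$$r^i(x_k)\ge\tfrac12(\varepsilon/2)^{n-1}\beta_k^{n-1}(\mu_k/e)^{1/n}.$$
As $\mu_k=O(\beta_k^n)$, the right side is at least a fixed positive multiple of $\mu_k$. ∎

**Remark 4.1.** If $\inf\beta_k>0$, the restriction $\mu_k=O(\beta_k^n)$ holds automatically, and the exact condition becomes
$$\liminf_{k\to\infty}k^{-1/(n-1)}\log(1/\mu_k)=0.$$
For quadratic $f$, the sufficiency in this case is closely related to the root-exponential decay of the rearranged step lengths proved in [5].

For $\beta_k=(k+1)^{-a}$ and $\mu_k=\exp(-k^b)$ with $a,b>0$, the exact condition is $na+(n-1)b\le1$. Here $\sum\beta_k\mu_k<\infty$, so the test of [6] never applies. For thresholds that are not $O(\beta_k^n)$, we claim only the sufficiency of (4.2).

## 5. FREELY ORDERED RELAXATION METHOD

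A schedule is *freely ordered* if each index lies in infinitely many $g_k$. The next theorem applies to every schedule, and its condition (i) implies free ordering.

**Theorem 5.1.** *The following properties of a schedule are equivalent.*

(i) *$W_k\to\infty$; that is, every track on $[0,\infty)$ has infinite cost.*

(ii) *For all spaces $E_1,\dots,E_n$ and all $f,x_0$ satisfying* (A), *every process with this schedule converges.*

(iii) *Every process with this schedule for the strongly convex $C^\infty$ function $F_1$ converges.*

Proof. Lemma 3.2(a) shows that (i) implies (ii). Since $F_1$ has compact level sets and satisfies (A), (ii) implies (iii). If (i) fails, there is an infinite track of finite cost, and Lemma 3.4(b) shows that (iii) fails. ∎

**Remark 5.1.** By (2.3), condition (i) holds if there are disjoint intervals of steps $I_1,I_2,\dots$, of any lengths, each covering $Z$, with
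$$\sum_l\min_{k\in I_l}\beta_k=\infty.$$
This special case contains Theorem 5.1 of [6], without its lower bound on the relaxation matrices, and the first part of Theorem 6.1 of [6]. Neither second derivatives nor strict convexity are needed.

**Remark 5.2.** Lemma 3.4 keeps the prescribed sets $g_k$, so disjoint groups remain disjoint. Its processes satisfy (2.1), but we do not claim that they satisfy the matrix conditions of [6].

If the groups may overlap, there is an example that satisfies those conditions too. Let $g_k=\{i_k\}$ and $\beta_k<1$, and let $\{N_k\}$ be a track of finite cost. Index scalar unknowns by the nonempty sets $N\subset Z$, and let group $i$ consist of those $N$ containing $i$. Take $f(x)=\frac12\|x\|^2$ and the relaxation matrices $Q_k=I-(1-\beta_k)^{1/2}P_k$, where $P_k$ exchanges the coordinates $N_k$ and $N_{k+1}$. Start from the unit vector of $N_0$. Then $x_k$ is a multiple of the unit vector of $N_k$, and $\|x_k\|^2$ is the product of $1-\beta_t$ over the active steps $t<k$. This product has a positive limit.

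## 6. ALMOST CYCLIC RELAXATION METHOD

A schedule is *$s$-almost cyclic* if any $s$ consecutive sets $g_k$ cover $Z$. For these schedules $W_k$ also governs the speed of convergence.

**Theorem 6.1.** *Let the schedule be $s$-almost cyclic. Under* (B), *every process satisfies*
$$\eta_k\le\eta_0\,(1+c)^{-(W_k-1)/(2s+2)}, \tag{6.1}$$
*with $c$ from* (3.1). *Some process for $F_0$ has $\eta_0=1$ and*
$$\eta_k\ge e^{-2W_k-4s}\qquad\text{for all }k. \tag{6.2}$$
*In particular, all processes with this schedule converge geometrically, for all spaces $E_h$ and all $f,x_0$ satisfying* (B), *if and only if $\liminf W_k/k>0$.*

Proof. We first show that, for $a\le b\le b'$,
$$W(a,b')\le W(a,b)+W(b,b')+2s. \tag{6.3}$$
Take cheapest tracks on $[a,b]$ and $[b,b']$. Let $[p,b]$ be the longest final part of the first containing only idle steps, and $[b,p']$ the longest such initial part of the second. Each part has fewer than $s$ steps. Replace the sets at the times $p,\dots,p'$ by $Z$. The adjacent active steps remain active, so we obtain a track on $[a,b']$ at an extra cost below $2s$.

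Cut $[0,k]$ from the left into $J$ shortest intervals with $W\ge1$ and a remainder with $W<1$. By (2.2), each of the $J$ intervals has $W\le2$. So (6.3) gives $W_k\le(2s+2)J+1$. Applying (3.1) to each interval proves (6.1).

Next, a cheapest track on $[0,l]$ costs at most $W_k+2s$ on $[0,k]$ for every $k\le l$. This follows from (6.3), since its cost on $[k,l]$ is at least $W(k,l)$. Letting $l\to\infty$ along a diagonal subsequence, we obtain an infinite track with $w_k\le W_k+2s$ for all $k$. Lemma 3.4(a), with $B=s$, gives (6.2). The last assertion follows from (6.1) and (6.2). ∎

**Remark 6.1.** Let $g_k$ run cyclically through a partition of $Z$ into $\nu$ sets, and put $b_t=\min(\beta_t,\dots,\beta_{t+\nu-1})$. For $k\ge\nu$,
$$\frac1\nu\sum_{t=0}^{k-\nu}b_t\le W_k\le\sum_{t=0}^{k-\nu}b_t.$$
For the left inequality, each window of $\nu$ steps contains an active step, and each step lies in at most $\nu$ windows.

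For the right one, choose in each window a step with least $\beta$. Consecutive chosen steps $p<p'$ are at most $\nu$ apart. Use the set $g_p\cup g_{p'}$ between them, and the set of the nearest chosen step at either end. This is a track whose active steps are the chosen ones.

Thus $\sum b_t=\infty$ is the exact condition for cyclic ordering.

**Remark 6.2.** For other almost cyclic orders, window minima do not decide convergence. Repeat the indices $1,2,3,2,3,2,3$ periodically, with the values $\beta=1,0,0,1,1,0,0$. Every window covering $Z$ contains a step with $\beta=0$, so every term of the series in [6, Theorem 6.1] vanishes.

A track of cost zero on $[0,7]$ would be idle at steps 3 and 4, so $N_3=\{1\}$. Steps 2 and 1 would then be idle and step 0 active, a contradiction. Hence $W_k\ge\lfloor k/7\rfloor$, and under (B) the convergence is geometric.

## Summary

We study block relaxation processes whose $k$-th step lowers the function by at least a constant times $\beta_k$ times the squared partial gradient. An order and a sequence $\beta_k$ guarantee convergence to the minimum value, for all block dimensions and all pseudoconvex $C^1$ functions with a compact level set, exactly when every infinite track has infinite cost. For almost cyclic orders and strongly convex functions with Lipschitz gradient, the least cost of a track determines the rate up to constants in the exponent. For the same functions and residual ordering with nonincreasing parameters, we give a series test that is also necessary when the thresholds are $O(\beta_k^n)$, where $n$ is the number of blocks.
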